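# PROJECTIVE SPLITTING WITH UNBOUNDED REGULARIZATION PARAMETERS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorems for the projective splitting method keep its two regularization parameters in a fixed compact subset of $(0,\infty)$. We let them range over an expanding interval $[1/\theta_k,\theta_k]$, with $\{\theta_k\}$ nondecreasing, and determine exactly when convergence is still guaranteed for every such choice. The setting is a real Hilbert space, with relaxation parameters in a compact subset of $(0,2)$. In finite dimension, at least two, the condition is $\sum\theta_k^{-2}=\infty$. In infinite dimension, weak convergence holds for all solvable problems if and only if $\theta_k=O(\log k)$. It holds for all linear problems if and only if $\sum 1/(k\theta_k)=\infty$, and in that case the convergence is strong. The counterexamples use Lipschitz operators, exact resolvents and exact projections.

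2020 *Mathematics Subject Classification.* 47H05, 47J25, 49M27.

*Key words and phrases.* Projective splitting, maximal monotone operators, regularization parameters, weak convergence, Hardy's inequality.

## 1. Introduction

Let $X$ be a real Hilbert space and let $A,B:X\to\mathcal P(X)$ be maximal monotone. Problem P asks for a point $z\in X$ with

$$0\in A(z)+B(z).\tag{1.1}$$

Its solutions are the first components of the elements of the extended solution set

$$S_e=\{(z,w)\in X\times X:\ w\in B(z),\ -w\in A(z)\}.$$

The projective splitting method of Eckstein and Svaiter [8], which we call Algorithm ES, looks for a point of $S_e$. Iteration $k$ evaluates a resolvent of $B$ with parameter $\lambda_k$ and a resolvent of $A$ with parameter $\mu_k$. The results define a hyperplane separating the current point $p^k=(z^k,w^k)$ from $S_e$, and $p^{k+1}$ is a relaxed projection of $p^k$ onto it. Weak convergence was proved in [8], and an assumption on $A+B$ was removed in [2]. Iusem and Svaiter [9] extended the method to Banach spaces by means of Bregman distances, under the name Algorithm BS.

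Much of the appeal of these methods comes from the fact that $\lambda_k$ and $\mu_k$ can be changed at every iteration, independently of each other. The only requirement in [9] is that they remain in a fixed interval $[\underline\theta,\bar\theta]\subset(0,\infty)$. The same requirement appears in [8], in the rate analysis of [10] and in the survey [6]. The interval is arbitrary, so it is natural to ask how fast it may expand during the run.

A simple special case suggests an answer. If $A=B$, $w^0=0$, $\lambda_k=\mu_k$ and the projections are exact, then Algorithm ES is the proximal point method. By a theorem of Brézis and Lions [4], the latter converges weakly to a zero, when there is one, provided that $\sum\lambda_k^2=\infty$. One might therefore expect the intervals $[k^{-1/2},k^{1/2}]$ to be acceptable. We will see that this is so only in finite dimension.

Fix a nondecreasing sequence $\{\theta_k\}\subset[1,\infty)$. We call it *safe* for a class of problems if, for each solvable problem in the class, Algorithm ES converges weakly to a point of $S_e$ for all starting points, all relaxation parameters in a compact subset of $(0,2)$, and all choices

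$$\lambda_k,\mu_k\in[1/\theta_k,\theta_k].\tag{1.2}$$

The purpose of this paper is to prove the following three statements.

i) If $2\le\dim X<\infty$, then $\{\theta_k\}$ is safe for all problems if and only if $\sum\theta_k^{-2}=\infty$.

ii) If $\dim X=\infty$, then $\{\theta_k\}$ is safe for the problems in which $A$ and $B$ have linear graphs if and only if $\sum_{k\ge1}1/(k\theta_k)=\infty$.

iii) If $\dim X=\infty$, then $\{\theta_k\}$ is safe for all problems if and only if $\theta_k=O(\log k)$.

Thus growth of order $\log k$ is always safe. Growth of order $\log k\,\log\log k$ is safe for linear problems but not for nonlinear ones, and growth of order $(\log k)^{1+\varepsilon}$ is unsafe even for linear problems.

Item (i) is elementary and is included for comparison. Its positive part needs only a bound on the best residual, of the kind obtained by Machado [13]. We know of no earlier version of (ii) or (iii). The difficulty in infinite dimension is that a subsequence with small residuals does not force weak convergence, and the residuals of Algorithm ES need not decrease.

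For the positive results we compare the iterates with proximal point sequences started at every index, and combine the resulting estimates by Hardy's inequality. This use of Hardy's inequality comes from Temlyakov's analysis of weak greedy algorithms [15], which builds on Jones [11]. The series in (ii) has the same form as the criterion found for those algorithms in [12, 15].

For the negative results we exchange the values of $\lambda_k$ and $\mu_k$ at a suitable rhythm, which carries the iterate between slowly and rapidly rotating planes with little loss of norm. The mechanism is the resonant transfer used in quantum control (see, e.g., [5]). Item (iii) also needs a convex function whose gradient flow turns a vector while hardly shortening it, an idea due to Baillon [1].

Section 2 collects auxiliary facts, and Section 3 presents the algorithm. The three conditions are shown to be sufficient in Section 4 and necessary in Section 5.

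## 2. Preliminaries

In this section $Y$ is a real Hilbert space. We start with some standard facts.

**Proposition 2.1.** *Let $T:Y\to\mathcal P(Y)$ be monotone and let $t>0$.*

i) *$T$ is maximal if and only if $I+tT$ is onto.*

ii) *If $T$ is maximal, $m^k\in T(q^k)$, $q^k\to q$ weakly and $m^k\to0$ strongly, then $0\in T(q)$.*

iii) *If $m\in T(q)$, $m'\in T(q')$ and $q=q'+tm'$, then $\|m'\|\le\|m\|$. If moreover $0\in T(0)$, then $\|q'\|\le\|q\|$.*

*Proof.* For (i) and (ii) see Chapters 20 and 21 of [3]. Item (iii) follows from $\langle m-m',m'\rangle\ge0$ and, when $0\in T(0)$, from $\langle q',m'\rangle\ge0$. □

**Proposition 2.2.** *Let $S\subset Y$ be nonempty, and suppose that $\{\|p^k-p\|\}$ is nonincreasing for each $p\in S$. If all weak cluster points of $\{p^k\}$ lie in $S$, then $\{p^k\}$ converges weakly to a point of $S$. If a subsequence converges strongly to a point of $S$, then so does the whole sequence.*

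*Proof.* See Chapter 5 of [3]. □

**Proposition 2.3.** *Let $T:Y\to\mathcal P(Y)$ be maximal monotone with linear graph. Then the range of $T$ is a dense subspace of $T^{-1}(0)^\perp$. Moreover, there is a maximal monotone $T^*$ with $0\in T^*(0)$ such that*

$$\langle n,q\rangle=\langle c,m\rangle\quad\text{whenever } n\in T(c),\ m\in T^*(q).\tag{2.1}$$

*Proof.* The resolvent $P=(I+T)^{-1}$ is linear, the graph of $T$ is $\{(Py,y-Py):y\in Y\}$, and monotonicity means that $\|2P-I\|\le1$. Define $T^*$ in the same way from $P^*$. It is monotone and $I+T^*$ is onto. Identity (2.1) holds because $P$ commutes with $I-P$. Finally, the orthogonal complement of the range of $T$ is the fixed point set of $P^*$. Since $\|P\|\le1$, this is also the fixed point set of $P$, namely $T^{-1}(0)$. □

The next lemma is the source of the logarithm in our results.

**Lemma 2.4.** *Let $t_k,\tau_k>0$ and $s_k\ge0$ for $1\le k\le n$.*

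i) *If $\tau_k\ge\max\{t_k,\sum_{j\le k}t_j^2\}$ for all $k$, then*

$$\sum_{k=1}^n\frac{t_k^2}{\tau_k}\cdot\frac{s_k}{t_k}\Big(s_k+\sum_{j\le k}t_js_j\Big)\le3\sum_{k=1}^ns_k^2 .$$

ii) *If $c,\theta>0$, $c/\theta\le t_k\le\theta$ and $\tau_k\le\theta^2+\sum_{j\le k}t_j^2$ for all $k$, then*

$$\sum_{k=1}^n\frac{t_k^2}{\tau_k}\ge\frac12\log\Big(1+\frac{c^2n}{\theta^4}\Big).$$

*Proof.* i) The weighted Hardy inequality [7] states that $\sum a_k\bar x_k^2\le4\sum a_kx_k^2$, where $a_k>0$, $x_k\ge0$ and $\bar x_k=\sum_{j\le k}a_jx_j/\sum_{j\le k}a_j$. By the Cauchy–Schwarz inequality, $\sum a_kx_k\bar x_k\le2\sum a_kx_k^2$. Take $a_k=t_k^2$ and $x_k=s_k/t_k$, and add the inequality $\sum t_ks_k^2/\tau_k\le\sum s_k^2$.

ii) Put $\sigma_k=\theta^2+\sum_{j\le k}t_j^2$. Since $\sigma_k\le2\sigma_{k-1}$, we have $t_k^2/\tau_k\ge t_k^2/(2\sigma_{k-1})\ge\frac12\log(\sigma_k/\sigma_{k-1})$. Sum over $k$. □

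We close with the principle that controls the errors in our counterexamples.

**Lemma 2.5.** *Let $U_k:Y\to Y$ be nonexpansive and let $z^{k+1}=U_kz^k$. For any sequence $\{\zeta^k\}$ with $\zeta^0=z^0$,*

$$\|z^k-\zeta^k\|\le\sum_{j<k}\|U_j\zeta^j-\zeta^{j+1}\|.$$

*Proof.* Use induction and the triangle inequality. □

The terms of this sum will be called the *defects* of $\{\zeta^k\}$.

## 3. The splitting algorithm with expanding bounds

From now on, $\{\theta_k\}\subset[1,\infty)$ is nondecreasing. Algorithm ES takes the following form.

i) **Initialization:** Choose $p^0=(z^0,w^0)\in X\times X$, a constant $\underline\rho\in(0,1]$, a sequence $\{\rho_k\}\subset[\underline\rho,2-\underline\rho]$, and sequences $\{\lambda_k\}$, $\{\mu_k\}$ satisfying (1.2).

ii) **Proximal step:** Compute $x^k$, $y^k$, $b^k\in B(x^k)$ and $a^k\in A(y^k)$ from

$$x^k+\lambda_kb^k=z^k+\lambda_kw^k,\qquad y^k+\mu_ka^k=z^k-\mu_kw^k.\tag{3.1}$$

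iii) **Projection step:** Put

$$n^k=(a^k+b^k,\ x^k-y^k),\qquad \varphi_k=\langle z^k-x^k,b^k-w^k\rangle+\langle z^k-y^k,a^k+w^k\rangle.$$

If $n^k=0$, let $p^{k+1}=p^k$. Otherwise let

$$p^{k+1}=p^k-t_kn^k,\qquad t_k=\rho_k\varphi_k/\|n^k\|^2.\tag{3.2}$$

We will use the notation

$$c^k=\tfrac12(x^k+y^k,\ b^k-a^k),\qquad d^k=p^k-c^k,\qquad r_k=\|p^{k+1}-p^k\|.$$

Let $T$ be the operator on $X\times X$ whose graph consists of the pairs

$$\Big(\tfrac12(x+y,\ b-a),\ (a+b,\ x-y)\Big),\qquad b\in B(x),\ a\in A(y).$$

Up to a change of coordinates, it is a partial inverse of $A\times B$ in the sense of Spingarn [14]. By definition, $n^k\in T(c^k)$.

**Proposition 3.1.** *The operator $T$ is maximal monotone, and $T^{-1}(0)=S_e$. For all $k$, $\varphi_k=\langle n^k,d^k\rangle$ and*

$$\|n^k\|^2+4\|d^k\|^2\le2(\theta_k+\theta_k^{-1})\varphi_k.\tag{3.3}$$

*Proof.* Omit the index $k$, and put $u=z-x$, $v=z-y$, $\beta=b-w$, $\alpha=a+w$. Then

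$$n=(\alpha+\beta,\ v-u),\qquad 2d=(u+v,\ \alpha-\beta).$$

Expanding gives $\langle n,d\rangle=\langle u,\beta\rangle+\langle v,\alpha\rangle=\varphi$. By (3.1), $u=\lambda\beta$ and $v=\mu\alpha$, so that

$$\begin{aligned}\|n\|^2+4\|d\|^2&=2\big(\|u\|^2+\|\beta\|^2+\|v\|^2+\|\alpha\|^2\big)\\&=2(\lambda+\lambda^{-1})\langle u,\beta\rangle+2(\mu+\mu^{-1})\langle v,\alpha\rangle.\end{aligned}$$

This proves (3.3).

For two points $(c,n)$ and $(c',n')$ of the graph of $T$,

$$\langle c-c',n-n'\rangle=\langle x-x',b-b'\rangle+\langle y-y',a-a'\rangle\ge0.$$

A proximal step with $\lambda=\mu=1$ from an arbitrary point $p$ gives $d=n/2$. Hence $I+\frac12T$ is onto, and $T$ is maximal. The description of its zeroes is immediate. □

If $n^k=0$, then (3.3) gives $p^k=c^k\in S_e$, and the sequence is constant from then on. We exclude this case in the rest of this section and in Section 4.

**Lemma 3.2.** *For all $k$,*

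$$\frac{\underline\rho}{2\theta_k}\le t_k\le\theta_k,\tag{3.4}$$

$$\|p^{k+1}-c^k\|\le\|d^k\|\le\frac{\theta_kr_k}{\underline\rho},\qquad \|n^k\|^2+\|d^k\|^2\le\frac{4\theta_k}{\underline\rho}\,\frac{r_k^2}{t_k}.\tag{3.5}$$

*For every $\bar p\in S_e$,*

$$\|p^k-\bar p\|^2-\|p^{k+1}-\bar p\|^2=2t_k\langle n^k,c^k-\bar p\rangle+\frac{2-\rho_k}{\rho_k}\,r_k^2,\tag{3.6}$$

*and both terms on the right are nonnegative. In particular, $\sum r_k^2<\infty$ if P has solutions.*

*Proof.* Let $s=\varphi_k/\|n^k\|^2$. Since $\|d^k\|\ge s\|n^k\|$, (3.3) yields $1+4s^2\le2(\theta_k+\theta_k^{-1})s$, that is, $2s\in[1/\theta_k,\theta_k]$. This gives (3.4).

Next, $\|d^k-t_kn^k\|^2=\|d^k\|^2-t_k(2-\rho_k)\varphi_k$, which is the first inequality in (3.5). The other two follow from

$$4\|n^k\|\,\|d^k\|\le\|n^k\|^2+4\|d^k\|^2\le4\theta_k\varphi_k,\qquad \varphi_k=\frac{r_k\|n^k\|}{\rho_k}=\frac{r_k^2}{\rho_kt_k}.$$

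For (3.6), expand the square and write $p^k-\bar p=(c^k-\bar p)+d^k$. The first term on the right is nonnegative because $T$ is monotone. □

**Remark 3.3.** With $\rho_k=1$, Algorithm ES is an instance of Algorithm BS of [9], both auxiliary functions being $\frac12\|\cdot\|^2$. These satisfy all the hypotheses imposed on auxiliary functions in [9]. Hence the examples in Section 5 also limit any weakening of the parameter bounds in Theorem 4.4 of that paper.

**Remark 3.4.** As allowed by Remark 3.5 of [9], one may keep the orthogonal projection and use Bregman proximal steps. This means replacing $x^k,y^k,z^k$ in (3.1) by their images under the derivative $f'$ of a convex function. If $f'$ is Lipschitz and strongly monotone, then (3.3) holds with $\theta_k$ replaced by a constant multiple of it. Theorem 4.2 below therefore covers this variant as well.

## 4. Convergence analysis

We measure how far $p^N$ is from being a zero of $T$ by

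$$\Delta_N=\inf\{\|p^N-q\|^2+\|m\|^2:\ m\in T(q)\}.$$

The next lemma shows that a large value of $\Delta_N$ requires long steps before iteration $N$.

**Lemma 4.1.** *For $0\le N_0<N$,*

$$\Delta_N\,\log\Big(1+\frac{\underline\rho^2(N-N_0)}{4\theta_N^4}\Big)\le\frac{24\,\theta_N}{\underline\rho}\sum_{k=N_0}^{N-1}r_k^2.\tag{4.1}$$

*Proof.* Fix $l$ with $N_0\le l<N$. Start from $(q^l,m^l)=(c^l,n^l)$, and for $k\ge l$ define

$$q^{k+1}+t_km^{k+1}=q^k,\qquad m^{k+1}\in T(q^{k+1}).$$

By Proposition 2.1, these points exist and $\|m^k\|\le\|n^l\|=r_l/t_l$.

Write $t,n,d,m$ for $t_k,n^k,d^k,m^{k+1}$. We have $p^k-q^k=(p^{k+1}-q^{k+1})+t(n-m)$. Monotonicity gives

$$\langle n-m,p^{k+1}-q^{k+1}\rangle\ge\langle n-m,p^{k+1}-c^k\rangle=\langle n-m,d-tn\rangle.$$

Therefore

$$\begin{aligned}\|p^{k+1}-q^{k+1}\|^2-\|p^k-q^k\|^2&\le-2t\langle n-m,d-tn\rangle-t^2\|n-m\|^2\\&=2t\langle m,d\rangle-t(2-\rho_k)\varphi_k-t^2\|m\|^2\\&\le2t_k\|n^l\|\,\|d^k\|.\end{aligned}$$

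Summing over $k$ and using (3.5), we obtain

$$\Delta_N\le\|d^l\|^2+\|n^l\|^2+2\|n^l\|\sum_{k=l}^{N-1}t_k\|d^k\|\le\frac{4\theta_N}{\underline\rho}\,\frac{r_l}{t_l}\Big(r_l+\sum_{k=l}^{N-1}t_kr_k\Big).\tag{4.2}$$

Multiply (4.2) by $t_l^2/\tau_l$, where $\tau_l=\theta_N^2+\sum_{k=l}^{N-1}t_k^2$, and sum over $l$. By (3.4), both parts of Lemma 2.4 apply, with the indices in reverse order, $\theta=\theta_N$ and $c=\underline\rho/2$. They give (4.1). □

We can now prove the convergence theorem.

**Theorem 4.2.** *Assume that P has solutions, and let $\{p^k\}$ be generated by the algorithm of Section 3.*

i) *If $\dim X<\infty$ and $\sum\theta_k^{-2}=\infty$, then $\{p^k\}$ converges to a point of $S_e$.*

ii) *If $A$ and $B$ have linear graphs and $\sum_{k\ge1}1/(k\theta_k)=\infty$, then $\{p^k\}$ converges strongly to the orthogonal projection of $p^0$ onto $S_e$.*

iii) *If $\theta_k=O(\log k)$, then $\{p^k\}$ converges weakly to a point of $S_e$.*

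*Proof.* By (3.6), $\{p^k\}$ is bounded and Proposition 2.2 applies with $S=S_e$.

i) By (3.4) and (3.5),

$$\sum\theta_k^{-2}\big(\|n^k\|^2+\|d^k\|^2\big)\le8\underline\rho^{-2}\sum r_k^2<\infty.$$

Hence $n^k\to0$ and $d^k\to0$ along a subsequence, on which we may assume that $p^k$ converges. Its limit is in $S_e$ by Proposition 2.1(ii), and Proposition 2.2 gives the result.

ii) The graph of $T$ is linear. Subtract the projection of $p^0$ onto $S_e$ from all the points $p^k$ and $c^k$. This preserves the inclusions $n^k\in T(c^k)$ and all the estimates of Section 3. We may thus assume that $p^0\in S_e^\perp$, and must show that $L=\lim\|p^k\|$ is zero.

We first select a subsequence. Put

$$s_k=\big(t_k\langle n^k,c^k\rangle+r_k^2\big)^{1/2},\qquad \Gamma_k=\frac{s_k}{t_k}\Big(s_k+\sum_{j\le k}t_js_j\Big),\qquad\tau_k=\theta_k^2+\sum_{j\le k}t_j^2.$$

By (3.6) with $\bar p=0$, we have $\sum s_k^2<\infty$. Lemma 2.4(i) then gives

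$$\sum_k\frac{t_k^2}{\tau_k}\,\Gamma_k<\infty.\tag{4.3}$$

For $0<y<1$, let $K(y)\le\infty$ be the number of indices $k$ with $\theta_k<1/y$. Lemma 2.4(ii), with $\theta=1/y$ and $c=\underline\rho/2$, yields

$$\sum_k\frac{t_k^2}{\tau_k\theta_k}=\int_0^1\sum_{k<K(y)}\frac{t_k^2}{\tau_k}\,dy\ge\frac12\int_0^1\Big[\log\big(1+K(y)\big)+\log(c^2y^4)\Big]dy.$$

The last integral is infinite, because $\log y$ is integrable and

$$\int_0^1\Big[1+\log\big(1+K(y)\big)\Big]dy\ge\int_0^1\sum_{k<K(y)}\frac{1}{k+1}\,dy=\sum_k\frac1{(k+1)\theta_k}=\infty.$$

Comparing with (4.3), we find an infinite set $\mathcal N$ of indices along which $\theta_N\Gamma_N\to0$. By (3.5), $d^N\to0$ along $\mathcal N$. Also $s_N/t_N\le\Gamma_N/(t_0s_0)\to0$ along $\mathcal N$.

Fix $N\in\mathcal N$, and take $T^*$ from Proposition 2.3. We run a proximal point sequence for $T^*$ backward in time. Define $q^k$ and $m^k\in T^*(q^k)$ by

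$$q^N+t_Nm^N=c^N+t_Nn^N,\qquad q^k+t_km^k=q^{k+1}\quad(k=N-1,\dots,0).$$

Using $\langle m^N,q^N\rangle\ge0$ and then (2.1), we get

$$t_N^2\|m^N\|^2\le t_N\langle m^N,c^N+t_Nn^N\rangle=t_N\langle q^N+t_Nm^N,n^N\rangle=s_N^2.$$

Hence $\|q^N-p^N\|\le\|d^N\|+2s_N$. By Proposition 2.1(iii), $\|m^k\|\le s_N/t_N$ and $\|q^k\|\le\|q^N\|$ for $k\le N$. Using (2.1) again,

$$\langle p^{k+1},q^{k+1}\rangle-\langle p^k,q^k\rangle=t_k\langle p^{k+1},m^k\rangle-t_k\langle n^k,q^k\rangle=t_k\langle p^{k+1}-c^k,m^k\rangle.$$

Summing over $k<N$ and applying (3.5) gives $\langle p^N,q^N\rangle\le\langle p^0,q^0\rangle+\theta_N\Gamma_N/\underline\rho$. For any pair with $\bar n\in T(\bar c)$ we have $\langle\bar n,q^0\rangle=\langle\bar c,m^0\rangle$, and therefore

$$\langle p^N,q^N\rangle\le\|p^0-\bar n\|\,\|q^N\|+\|\bar c\|\,\frac{s_N}{t_N}+\frac{\theta_N\Gamma_N}{\underline\rho}.$$

Letting $N\to\infty$ in $\mathcal N$, we obtain $L^2\le\|p^0-\bar n\|L$. By Proposition 2.3, $\|p^0-\bar n\|$ can be made arbitrarily small. Thus $L=0$.

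iii) Take $N_0=\lfloor N/2\rfloor$ in (4.1). For large $N$ the logarithm there is at least $\frac12\log N$, and so

$$\Delta_N\le\frac{48\,\theta_N}{\underline\rho\,\log N}\sum_{k\ge N_0}r_k^2\longrightarrow0.$$

By Proposition 2.1(ii), every weak cluster point of $\{p^k\}$ belongs to $S_e$. Proposition 2.2 completes the proof. □

## 5. Necessity of the conditions

All our examples have $\rho_k=1$ and $\mu_k=1/\lambda_k$. We write

$$h=h(\lambda)=\frac1{\lambda+\lambda^{-1}}.$$

The constants implied by $O(\cdot)$ in this section are absolute, and the notation is also used for vectors and operators whose norms satisfy the bound. We begin with a class of problems on which the step length $t_k$ does not depend on the iterate.

**Lemma 5.1.** *Let $J$ be a linear isometry of $X$ with $J^*=-J$, and let $\widetilde M:X\to X$ be monotone and continuous, with $\widetilde M(0)=0$. Put $B=J+\widetilde M$, and let $A$ have graph $\{(-JB(x),-Jx):x\in X\}$. Then $A$ and $B$ are maximal monotone, and $(0,0)\in S_e$. An iteration with parameters $\lambda$ and $\mu=1/\lambda$ maps $(z,Jz)$ to $(z^+,Jz^+)$, where*

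$$z^+=z-h\nu,\qquad\nu=\widetilde M(x),\qquad x=z-h(I-\lambda J)\nu.\tag{5.1}$$

*Proof.* The operator $B$ is monotone and continuous, hence maximal, and $A$ is obtained from $B^{-1}$ by an orthogonal change of variables. Clearly $(0,0)\in S_e$.

Note that $J^2=-I$. The first equation in (3.1) reads $(I+\lambda J)(z-x)=\lambda\nu$, which is the formula for $x$. Applying $-\mu J$ to that equation of (3.1) shows that $y=-Jb$, $a=-Jx$ solve the second one. Thus $n=(\nu,J\nu)$ and $a+w=J(z-x)$. It follows that $\varphi=2\|z-x\|^2/\lambda=2h\|\nu\|^2=h\|n\|^2$, so the step length is $h$. □

Next we describe the space used in the infinite dimensional examples. Consider the graph with vertices $(j,0),(j,1),(j,2)$ for $j\ge4$, and edges

$$\{(j,0),(j+1,0)\},\qquad\{(j,0),(j,1)\},\qquad\{(j,1),(j,2)\}.$$

These three vertices and three edges are said to have *level* $j$. Assign to the vertices the frequencies

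$$\omega_{(j,0)}=2^{-j},\qquad\omega_{(j,1)}=3\cdot2^{-j},\qquad\omega_{(j,2)}=2\cdot2^{-j}.$$

The *gap* of an edge $\{v,v'\}$ is $|\omega_v-\omega_{v'}|$. The edges of level $j$ have gaps $2^{-j-1}$, $2^{1-j}$ and $2^{-j}$, in the order listed. Hence distinct edges with a common vertex have different gaps.

Let $E$ be the complex $\ell^2$ space on the vertices, with basis $\{e_v\}$, regarded as a real Hilbert space. Let $E_j$ be the subspace of vectors supported on levels $\ge j$. Define complex linear operators by

$$De_v=i\omega_ve_v,\qquad Re_v=\frac i4\sum_{v'\text{ adjacent to }v}e_{v'},\qquad C=DRD,\qquad G=R(I+DR)^{-1}.$$

We have $\|D\|\le3/16$ and $\|R\|\le3/4$, so $\|G\|<1$. All four operators are skew-adjoint; for $G$, use $R(I+DR)^{-1}=(I+RD)^{-1}R$. Moreover,

$$G(D+C)=RD,\qquad DG=(I+DR)^{-1}DR.\tag{5.2}$$

Both $R$ and $C$ map $E_j$ into $E_{j-1}$. Consequently,

$$\|Dz\|+\|DGz\|=O(2^{-j}\|z\|),\qquad\|Cz\|=O(4^{-j}\|z\|)\qquad(z\in E_j).\tag{5.3}$$

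Put $Q_\lambda=h(I-\lambda G)$. Since $G$ is a skew-adjoint contraction, $\|Q_\lambda\|\le h\sqrt{1+\lambda^2}\le1$.

**Lemma 5.2.** *Let $M:E\to E$ be monotone and $\frac12$-Lipschitz, with $M(0)=0$. Define $U_\lambda z=z-h\nu$, where $\nu$ is the unique solution of $\nu=M(z-Q_\lambda\nu)$.*

i) *The map $U_\lambda$ is nonexpansive, and for every $\nu'\in E$,*

$$\|\nu-\nu'\|\le2\|\nu'-M(z-Q_\lambda\nu')\|.\tag{5.4}$$

ii) *Identify $E$ with $E\oplus\{0\}$. There are Lipschitz maximal monotone operators $A,B$ on $E\oplus E$, vanishing at $0$, such that every orbit $z^{k+1}=U_{\lambda_k}z^k$ is the sequence of first components of a run of Algorithm ES. If $M$ is linear and skew-adjoint, so are $A$ and $B$.*

*Proof.* i) The map $\nu\mapsto M(z-Q_\lambda\nu)$ is a $\frac12$-contraction. This gives existence, uniqueness and (5.4). With $x=z-Q_\lambda\nu$ we have $U_\lambda z=x-h\lambda G\nu$. For two points $z,\tilde z$, it follows that

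$$\langle U_\lambda z-U_\lambda\tilde z,\nu-\tilde\nu\rangle=\langle x-\tilde x,M(x)-M(\tilde x)\rangle\ge0.$$

Since $z=U_\lambda z+h\nu$, the map is nonexpansive.

ii) Apply Lemma 5.1 with

$$J=\begin{pmatrix}G&-(I+G^2)^{1/2}\\(I+G^2)^{1/2}&-G\end{pmatrix},\qquad\widetilde M(x_1,x_2)=(M(x_1),0),\qquad w^0=Jz^0.$$

Here $J^*=-J$ and $J^2=-I$, and the first component of (5.1) is the definition of $U_\lambda$. The operator $B$ is a $\frac12$-Lipschitz perturbation of an orthogonal map, so it is bijective with a Lipschitz inverse. The assertions on $A=-JB^{-1}J$ follow. □

When $M=D$ we write $L_\lambda$ for $U_\lambda$. It is a complex linear contraction. Fix $\theta\ge1$, and encode the choice $\lambda=1/\theta$ by $\chi=0$ and the choice $\lambda=\theta$ by $\chi=1$. Both have the same value of $h$, and

$$Q_\lambda=-\chi G+h(I\pm G/\theta).$$

For $z\in E_j$, take $\nu'=(D+\chi C)z$. By (5.2), $\nu'-D(z-Q_\lambda\nu')=hD(I\pm G/\theta)\nu'$. Hence (5.3) and (5.4) give

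$$L_\lambda z=z-h(D+\chi C)z+O(h^24^{-j}\|z\|),\tag{5.5}$$

$$z-Q_\lambda\nu=(I+\chi RD)z+O(h\|z\|).\tag{5.6}$$

So exchanging $\lambda$ and $\mu$ switches the coupling $C$ on and off. By doing this in resonance with the gap of one edge, we can move the iterate across that edge.

**Lemma 5.3.** *Let $\{v,v'\}$ be an edge of level $j$, let $\theta\ge1$, and let $h=h(\theta)\le\eta\le\frac12$. Put $\varepsilon=h/\eta+\eta2^{-j}$. There are $n=O(4^j/(h\eta))$ and $\lambda_0,\dots,\lambda_{n-1}\in\{1/\theta,\theta\}$ such that the orbit $z^0=e_v$, $z^{k+1}=L_{\lambda_k}z^k$ has the following properties. Each $z^k$ is within $O(\varepsilon)$ of a unit vector supported on $\{v,v'\}$, and $z^n$ is within $O(\varepsilon)$ of a unimodular multiple of $e_{v'}$.*

*Proof.* Put $\beta=2^{-j}$. Let $F$ be the complex span of $e_v,e_{v'}$, and let $\bar C$ be the compression of $C$ to $F$. Then $\bar Ce_v=-i\kappa e_{v'}$ and $\bar Ce_{v'}=-i\kappa e_v$, where $\kappa=\omega_v\omega_{v'}/4\in[\beta^2/8,3\beta^2/2]$. Define

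$$y_k=e^{-kh\eta\bar C/2}e_v=\cos\frac{kh\eta\kappa}2\,e_v+i\sin\frac{kh\eta\kappa}2\,e_{v'},\qquad n=\Big\lceil\frac{\pi}{h\eta\kappa}\Big\rceil.$$

Then $y_n=ie_{v'}+O(h)$ and $nh\eta\beta^2=O(1)$.

Let $\Omega$ be the gap of the edge. Put $\gamma(t)=\eta(1+\cos\Omega t)\in[0,1]$, let $\gamma_k$ be the mean of $\gamma$ on $[kh,(k+1)h]$, and let $S_k=\sum_{l<k}\gamma_l$. We choose $\lambda_k$ according to

$$\chi_k=\lfloor S_{k+1}\rfloor-\lfloor S_k\rfloor\in\{0,1\}.$$

The partial sums of $\chi_k-\gamma_k$ have modulus at most 1, and $\sum_{k<n}\chi_k\le2\eta n$.

Write $C(t)=e^{tD}Ce^{-tD}$, and define $V_k:F\to E_{j-1}$ by

$$V_k=h\sum_{l<k}\Big(\chi_lC(lh)-\frac\eta2\bar C\Big).$$

We claim that $\|V_k\|=O(\varepsilon)$ for $k\le n$. On $F$ we have $C(t)=O(\beta^2)$ and $C'(t)=O(\beta^3)$. Replace $\chi_l$ by $\gamma_l$ using summation by parts, and then replace the sum by an integral. This gives

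$$V_k=\int_0^{kh}\Big(\gamma(t)C(t)-\frac\eta2\bar C\Big)dt+O(h\beta^2+nh^2\beta^3),$$

and the remainder is $O(h/\eta)$. The restriction of $C(t)$ to $F$ has at most six nonzero entries. Each is a multiple of $e^{\pm i\Omega't}$, where $\Omega'$ is the gap of an edge meeting $\{v,v'\}$, and only the edge $\{v,v'\}$ itself has $\Omega'=\Omega$. Thus the constant term of the trigonometric polynomial $\gamma(t)C(t)|_F$ is $\eta\bar C/2$. Its other terms have coefficients $O(\eta\beta^2)$, and their frequencies are nonzero integer multiples of $\beta/4$. The integral is therefore $O(\eta\beta)$, which proves the claim.

Now consider $\zeta^k=e^{-khD}(y_k-V_ky_k)$, a vector of $E_{j-1}$ with norm $O(1)$. By (5.3) and (5.5),

$$L_{\lambda_k}\zeta^k=e^{-hD}(I-h\chi_kC)\zeta^k+O(h^2\beta^2).$$

Consequently,

$$\begin{aligned}e^{(k+1)hD}L_{\lambda_k}\zeta^k&=y_k-V_ky_k-h\chi_kC(kh)y_k+O(h^2\beta^2+h\chi_k\beta^2\varepsilon)\\&=y_k-\tfrac12h\eta\bar Cy_k-V_{k+1}y_k+O(h^2\beta^2+h\chi_k\beta^2\varepsilon)\\&=y_{k+1}-V_{k+1}y_{k+1}+O\big(h^2\beta^2+h(\chi_k+\eta)\beta^2\varepsilon\big).\end{aligned}$$

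The defects of $\{\zeta^k\}$ thus add up to $O(nh^2\beta^2+nh\eta\beta^2\varepsilon)=O(\varepsilon)$. By Lemma 2.5, $z^k=e^{-khD}y_k+O(\varepsilon)$ for $k\le n$, and both assertions follow. □

We will apply Lemma 5.3 successively along paths. Since the maps $L_\lambda$ are complex linear contractions, unimodular factors play no role and the errors add. If a path stays in levels $\le m$ and uses each edge at most twice, then

$$\text{the total error is }O\Big(\frac{mh}\eta+\eta\Big)\quad\text{and the number of steps is }O\Big(\frac{4^m}{h\eta}\Big).\tag{5.7}$$

The last ingredient is a rotation invariant variant of the construction in [1]. On $\mathbb C\times\mathbb R$ we write $(|\xi|,\tau)=(r\sin\psi,r\cos\psi)$. We denote by $K_\vartheta$ the cone $\{|\xi|\le\tau\tan\vartheta\}$, and put $\alpha=\arcsin(3/5)$.

**Lemma 5.4.** *Let $0<\varepsilon<\frac12$. There are $\bar t\ge1$ and a convex function $\Phi\ge0$ on $\mathbb C\times\mathbb R$ with the following properties.*

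i) *$\Phi$ depends only on $(|\xi|,\tau)$, vanishes on $K_{\varepsilon/2}$, and has a 1-Lipschitz gradient.*

ii) *A trajectory of $-\nabla\Phi$ starting from $r=1$, $\psi=\alpha$ satisfies $\frac12\le r\le1$ and $\psi\le\alpha$ at all times. It is within $\varepsilon$ of $(0,1)$ at all times $t\ge\bar t$.*

*Proof.* Let $\delta=\varepsilon/2$ and $\kappa=4/\varepsilon$, and set

$$\Phi=c\int_\delta^\alpha\tfrac12\operatorname{dist}(\cdot,K_\vartheta)^2\,e^{\kappa\vartheta}\,d\vartheta,\qquad c^{-1}=\int_\delta^\alpha e^{\kappa\vartheta}d\vartheta.$$

Each function $\frac12\operatorname{dist}(\cdot,K_\vartheta)^2$ is convex and satisfies (i), so the same holds for their average $\Phi$. We have $\Phi=\frac12r^2g(\psi)$, where for $\delta<\psi\le\alpha$,

$$g(\psi)=c\,e^{\kappa\psi}\int_0^{\psi-\delta}e^{-\kappa s}\sin^2s\,ds.$$

In this range $g'\ge\kappa g>0$. The trajectory satisfies $\dot r=-rg(\psi)$ and $\dot\psi=-g'(\psi)/2$. Hence $\psi$ decreases to $\delta$, and $0\ge\dot r/r\ge2\dot\psi/\kappa$. It follows that $1\ge r\ge e^{-2\alpha/\kappa}\ge1-\varepsilon/3$. The limit of the trajectory is within $\varepsilon/3+\varepsilon/2$ of $(0,1)$, which gives (ii). □

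We can now show that none of the conditions in Theorem 4.2 can be weakened.

**Theorem 5.5.** *In each of the following cases there are maximal monotone operators $A,B:X\to X$ with $A(0)=B(0)=0$, and a run of Algorithm ES with $\rho_k=1$ and parameters satisfying (1.2), which have the stated properties.*

i) *If $\dim X\ge2$ and $\sum\theta_k^{-2}<\infty$, then $A,B$ are linear and $\{z^k\}$ does not converge weakly to a solution of P.*

ii) *If $\dim X=\infty$ and $\sum_{k\ge1}1/(k\theta_k)<\infty$, then $A,B$ are bounded, linear and skew-adjoint, and $\{z^k\}$ has no weak limit.*

iii) *If $\dim X=\infty$ and $\limsup\theta_k/\log k=\infty$, then $A,B$ are Lipschitz and $\{z^k\}$ has no weak limit.*

*Proof.* It suffices to work in a closed subspace of $X$, with both operators acting as zero on its orthogonal complement.

i) In the plane, let $J$ be the rotation by a right angle, and apply Lemma 5.1 with $\widetilde M=J$. Then $B=2J$ and $A=-J/2$, so $0$ is the only solution. By (5.1), $z^+=(1+h\lambda)x$ and $z=z^+ +hJx$. Hence $\|z\|^2\le(1+h^2)\|z^+\|^2$. With $\lambda_k=1/\theta_k$ we get $\|z^k\|^2\ge\|z^0\|^2\prod_j(1+\theta_j^{-2})^{-1}$, and this bound is positive if $z^0\ne0$.

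In the other two cases we use Lemma 5.2(ii). It is enough to construct an orbit of the maps $U_{\lambda_k}$ whose coordinate at the vertex $(4,0)$ does not converge.

ii) Take $M=D$. Put $k_j=\lceil2^{j/2}\rceil$ and $h_j=h(\theta_{k_j})$. By Cauchy's condensation test, $\sum h_j<\infty$. As $\{h_j\}$ is nonincreasing, $\eta_j=(jh_j)^{1/2}$ tends to zero. Choose an infinite set $\mathcal J$ with $\sum_{j\in\mathcal J}\eta_j<\infty$.

Start at $e_{(j_0,0)}$ with $j_0$ large. For $j=j_0,j_0+1,\dots$, perform the following operations.

a) Make $k_j$ steps with $\lambda=1$. By (5.4) with $\nu'=0$ and Lemma 2.5, they move $e_{(j,0)}$ by at most $k_j2^{-j}$.

b) If $j\in\mathcal J$, travel from $(j,0)$ to $(4,0)$ and back, with $\theta=\theta_{k_j}$ and $\eta=\eta_j$. By (5.7), the error is $O(\eta_j)$.

c) Move from $(j,0)$ to $(j+1,0)$, with $\theta=\theta_{k_j}$ and $\eta=\frac12$. By Lemma 5.3, the error is $O(h_j+2^{-j})$.

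Because of (a), operations (b) and (c) take place at indices $k\ge k_j$, so (1.2) holds. The errors are summable, and their total is less than $1/4$ if $j_0$ is large enough. The coordinate of $z^k$ at $(4,0)$ then has modulus at least $3/4$ infinitely often, and at most $1/4$ infinitely often.

iii) Now the errors in (c) need not be summable. Instead of descending one level at a time, we keep part of the iterate in reserve at very low frequencies. After each trip to $(4,0)$, a nonlinear term returns the travelling part to the reserve.

*Choice of the constants.* Let $\varepsilon_0\in(0,\frac12)$ be a sufficiently small absolute constant. For $\ell=1,2,\dots$, choose $\varepsilon_\ell\in(0,2^{-\ell}\varepsilon_0]$ so small that

$$\sqrt{\varepsilon_\ell}\le\Big(\tfrac1{10}\big(\tfrac45\big)^\ell-\sqrt{\varepsilon_\ell}\Big)\tan\frac{\varepsilon_{\ell'}}2\qquad(1\le\ell'<\ell).\tag{5.8}$$

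Let $\Phi_\ell$ and $\bar t_\ell$ be given by Lemma 5.4 for $\varepsilon_\ell$. For integers $k_\ell$ to be chosen, put

$$m_\ell=\lceil2\log_2k_\ell\rceil,\qquad\beta_\ell=2^{-m_\ell},\qquad\sigma_\ell=\varepsilon_\ell^2\beta_\ell^2,\qquad h_\ell=h(\theta_{k_\ell}).$$

We take the $k_\ell$ successively from a subsequence on which $\theta_k/\log k\to\infty$, so large that $4<m_1<m_2<\cdots$ and

$$k_\ell\beta_\ell\le\varepsilon_\ell,\qquad m_\ell h_\ell\bar t_\ell\le\varepsilon_\ell^3,\qquad\beta_{\ell+1}\bar t_\ell\le\varepsilon_\ell\sigma_\ell.\tag{5.9}$$

*The operator.* Define unit vectors

$$u_\ell=e_{(m_\ell,2)},\qquad\bar u_\ell=\frac35\sum_{q\ge0}\Big(\frac45\Big)^qu_{\ell+q},\qquad\text{so that}\qquad\bar u_\ell=\frac35u_\ell+\frac45\bar u_{\ell+1}.$$

Define $\pi_\ell:E\to\mathbb C\times\mathbb R$ by $\pi_\ell z=(z_{(m_\ell,2)},\langle z,\bar u_{\ell+1}\rangle)$, where the inner product is the real one. Its adjoint is the isometry $(\xi,\tau)\mapsto\xi u_\ell+\tau\bar u_{\ell+1}$. Set

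$$W_\ell=\sigma_\ell\nabla(\Phi_\ell\circ\pi_\ell),\qquad M=D+\sum_{\ell\ge1}W_\ell.$$

Each $W_\ell$ is monotone and $\sigma_\ell$-Lipschitz, and vanishes at $0$. Also $\sum_{\ell'\ge\ell}\sigma_{\ell'}\le\beta_\ell$. Hence $M$ satisfies the hypotheses of Lemma 5.2.

Let $Z_\ell$ be the set of those $z\in E$ which vanish at $(m_{\ell'},2)$ for all $\ell'<\ell$ and satisfy $\langle z,\bar u_\ell\rangle\ge\frac1{10}$. For $z\in Z_\ell$ and $\ell'<\ell$ we have $\langle z,\bar u_{\ell'+1}\rangle\ge\frac1{10}(\frac45)^\ell$. By (5.8), if $x$ is within $\sqrt{\varepsilon_\ell}$ of $Z_\ell$, then $\pi_{\ell'}x\in K_{\varepsilon_{\ell'}/2}$, and so $W_{\ell'}(x)=0$. Therefore

$$\|M(x)-Dx-W_\ell(x)\|\le\beta_{\ell+1}\|x\|\qquad\text{if }\operatorname{dist}(x,Z_\ell)\le\sqrt{\varepsilon_\ell}.\tag{5.10}$$

We now build the parameters and a comparison sequence $\{\zeta^k\}$ in rounds. Round $\ell$ leads from $\bar u_\ell$ to $\bar u_{\ell+1}$ in three stages, and its defects will add up to $O(\varepsilon_\ell)$. We drop the index $\ell$ from $\varepsilon,m,\beta,\sigma,h$ and $\bar t$.

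*First stage.* Make $k_\ell$ steps with $\lambda=1$, keeping $\zeta^k=\bar u_\ell\in Z_\ell$. By (5.10), $M(\bar u_\ell)=O(\beta)$. By (5.4) with $\nu'=0$, the defects add up to $O(k_\ell\beta)=O(\varepsilon)$. After this stage, the parameters $\theta_{k_\ell}^{\pm1}$ satisfy (1.2).

*Second stage.* Use the parameters given by Lemma 5.3, with $\theta=\theta_{k_\ell}$ and $\eta=\varepsilon$, along the shortest path from $(m,2)$ to $(4,0)$ and back. Let $\{\xi^k\}$ be the corresponding orbit of $u_\ell$ under the linear maps $L_{\lambda_k}$. Thus

$$\xi^{k+1}=\xi^k-h\nu^k,\qquad\nu^k=D(\xi^k-Q_{\lambda_k}\nu^k).$$

By (5.7) and (5.9), this orbit follows the path with error $O(\varepsilon)$, in $O(1/(h\varepsilon\beta^2))$ steps. Put

$$\zeta^k=\tfrac35\xi^k+\tfrac45\bar u_{\ell+1},\qquad\nu'=\tfrac35\nu^k,\qquad x=\zeta^k-Q_{\lambda_k}\nu'.$$

By (5.6), $x$ is within $O(\varepsilon)$ of

$$\tilde x=\tfrac35(I+\chi_kRD)y+\tfrac45\bar u_{\ell+1},$$

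where $y$ is a unit vector supported on an edge of the path. No vertex $(j,2)$ with $j\ne m$ lies on the path or is adjacent to it. Hence $\tilde x$ vanishes at $(m_{\ell'},2)$ for $\ell'<\ell$, and

$$\langle\tilde x,\bar u_\ell\rangle\ge\frac{16}{25}-\frac9{25}\Big(1+\frac9{64}\Big)>\frac1{10}.$$

So $\tilde x\in Z_\ell$, and (5.10) applies to $x$ because $\varepsilon_0$ is small. Since $Dx=\nu'+\frac45D\bar u_{\ell+1}$, we obtain $\nu'-M(x)=O(\sigma+\beta_{\ell+1})=O(\sigma)$. By (5.4), each defect is $O(h\sigma)$, and their sum is $O(\sigma/(\varepsilon\beta^2))=O(\varepsilon)$. At a further cost $O(\varepsilon)$, we replace the last point of this stage by $\xi_0u_\ell+\frac45\bar u_{\ell+1}$ for some $\xi_0\in\mathbb C$ with $|\xi_0|=\frac35$.

*Third stage.* Make $\lceil\bar t/(\sigma h)\rceil$ steps with $\lambda=1/\theta_{k_\ell}$. Let $(\xi(t),\tau(t))$ be the trajectory of $-\nabla\Phi_\ell$ starting from $(\xi_0,\frac45)$. The comparison points are the values at $t=0,h,2h,\dots$ of

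$$\zeta(t)=e^{-2i\beta t}\xi(\sigma t)\,u_\ell+\tau(\sigma t)\,\bar u_{\ell+1}.$$

By Lemma 5.4, $\langle\zeta(t),\bar u_\ell\rangle\ge r\cos(\alpha+\psi)\ge\frac12\cos2\alpha=\frac7{50}$, so $\zeta(t)\in Z_\ell$.

Let $D^\circ$ agree with $D$ on $\mathbb Cu_\ell$ and vanish on its orthogonal complement. By the rotation invariance of $\Phi_\ell$,

$$\dot\zeta=-\nu',\qquad\text{where }\nu'=D^\circ\zeta+W_\ell(\zeta)\in E_m.$$

This vector field is $O(\beta)$-Lipschitz and $\nu'=O(\beta)$. Hence $\zeta(t+h)=\zeta(t)-h\nu'+O(h^2\beta^2)$.

Put $x=\zeta-Q_\lambda\nu'$. Since $\lambda\le1$, we have $x-\zeta=O(h\beta)$, and (5.3) gives $DQ_\lambda\nu'=O(h\beta^2)$. Also $(D-D^\circ)\zeta=O(\beta_{\ell+1})$. Using (5.10), we conclude that

$$\nu'-M(x)=O(h\beta^2+\beta_{\ell+1}).$$

By (5.4), each defect is $O(h^2\beta^2+h\beta_{\ell+1})$. By (5.9), their sum is

$$O\big(\bar th/\varepsilon^2+\bar t\beta_{\ell+1}/\sigma\big)=O(\varepsilon).$$

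The last point is within $\varepsilon$ of $\bar u_{\ell+1}$, and we replace it by $\bar u_{\ell+1}$. This completes the round.

*Conclusion.* The defects of all rounds add up to $O(\varepsilon_0)$. By Lemma 2.5, the orbit with $z^0=\bar u_1$ stays within $O(\varepsilon_0)$ of $\{\zeta^k\}$. The coordinate of $\zeta^k$ at $(4,0)$ is zero during the first stage of every round, and has modulus $\frac35+O(\varepsilon_0)$ at the turning point of every second stage. For small $\varepsilon_0$, the same coordinate of $z^k$ does not converge. □

Theorems 4.2 and 5.5 together prove the three statements of Section 1. By Proposition 2.2, the sequences $\{p^k\}$ in Theorem 5.5(ii) and (iii) have weak cluster points outside $S_e$, although their distance to each point of $S_e$ is nonincreasing.

These two examples use both ends of the interval in (1.2) and switch between them frequently. We have not determined the thresholds when only one end of the interval is allowed to move, or when the projection step uses a nonquadratic Bregman distance as in [9].
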